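# How Many Solved Tasks Does Zero-Shot Transfer Need? Optimal Double-Sided Bounds from Prior Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The value functions of previously solved tasks can be used to bound the optimal value function of a new task. Existing bounds are narrow when the new reward is close to the old rewards or is composed from them. We determine how many solved tasks are needed when the new reward is arbitrary and the dynamics are unknown and stochastic. For effective horizon $H$ and $n$ states, bounds of width $\varepsilon$ on $J$ new tasks require $\min\{n,\,H^3\log(2J)/\varepsilon^2\}$ solved tasks, and this many suffice up to logarithmic factors. The bounds hold with high probability and use only the prior rewards and their optimal $Q$-values, in standard or entropy-regularized reinforcement learning. The optimal rate is attained by a randomized curriculum. Random tasks fixed in advance achieve the same polylogarithmic dependence on $n$. For a $d$-dimensional family of rewards, prior tasks chosen outside the family can be exponentially more useful than tasks chosen inside it.

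## 1 Introduction

A reinforcement learning (RL) agent often faces many tasks in one environment. What a value-based agent retains from each task is a $Q$-function. Transfer learning, curriculum learning and compositional RL all seek to turn these functions into solutions of later tasks.

Adamczyk, Tiomkin and Kulkarni (2023) asked what a known value function reveals about a new task beyond an initial guess. They showed that any estimate gives double-sided bounds on the optimal value function. If the estimate solves a prior task with reward $r_j$, their bounds for a new reward $r$ have width
$$\frac{\gamma}{1-\gamma}\big(\max(r-r_j)-\min(r-r_j)\big).$$
These bounds are informative for tasks near a solved one. Compositional methods reach further, to certain combinations of solved tasks.

We study the general form of their question. *How tightly can $m$ solved tasks bound the value function of an arbitrary new task?*

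There is a reason to expect a negative answer. Each solved task imposes one linear constraint on each transition distribution, and such a distribution has $n-1$ free parameters. With $m\ll n$ tasks the dynamics remain almost entirely undetermined. We confirm that narrow bounds which hold with certainty require $\Omega(n)$ tasks.

Allowing a small probability of error changes the answer exponentially. We show that suitably randomized solved tasks can be converted into sampled transitions from *every* state-action pair, at a polylogarithmic cost in tasks per round of samples. We also show that no choice of prior tasks gives narrower bounds, up to logarithmic factors.

**Main contributions**

1. Matching upper and lower bounds, up to logarithmic factors, on the number of solved tasks needed for zero-shot double-sided bounds on arbitrary rewards.
2. A distribution of prior tasks, independent of the dynamics and of the target, for which the number needed is polylogarithmic in the number of states.
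3. An exponential separation between transfer from related tasks and transfer from unrelated random tasks.

## 2 Preliminaries

We consider finite state and action sets $\mathcal S,\mathcal A$, with $n=|\mathcal S|$. The discount is $\gamma=1-1/H$ with $H\ge2$. The dynamics form a stochastic matrix $P$ whose rows are indexed by state-action pairs. A *task* is a reward $r:\mathcal S\times\mathcal A\to[-1,1]$.

Fix a prior policy $\pi_0$ with full support and an inverse temperature $\beta\in(0,\infty]$. Define
$$(\mathsf SQ)(s)=\frac1\beta\log\mathbb E_{a\sim\pi_0}e^{\beta Q(s,a)}=\max_\pi\Big\{\mathbb E_{a\sim\pi}Q(s,a)-\frac1\beta\mathrm{KL}(\pi\|\pi_0)\Big\}.$$
Standard RL is the case $\beta=\infty$, where $\mathsf S$ is the maximum over actions. The *solution* of a task is the unique $Q_r^*$ satisfying
$$Q_r^*=r+\gamma PV_r^*,\qquad V_r^*=\mathsf SQ_r^*.$$
We write $\|\cdot\|$ for the supremum norm and its operator norm. Note that $\|V_r^*\|\le H$.

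**Definition 2.1.** A *transfer scheme with $m$ tasks* is a randomized procedure that knows $\mathcal S,\mathcal A,\gamma,\beta,\pi_0$ but not $P$. It works in two phases.

- *Curriculum.* It chooses tasks $r_1,\dots,r_m$ and receives their solutions. Each choice may depend on earlier solutions. If none does, the scheme is *non-adaptive*.
- *Transfer.* It is then given a target reward $r$ and outputs functions $L,U$ with $0\le U-L\le\varepsilon$.

The scheme is *$(\varepsilon,J,\delta)$-valid* if, for every $P$ and every list of $J$ targets, with probability at least $1-\delta$ the inequalities $L\le Q_r^*\le U$ hold at all state-action pairs for all $J$ targets.

The scheme never observes a transition. The targets may depend on $P$, but not on the scheme's random choices.

Throughout, $\varepsilon\le H$, $\delta\le1/3$ and $\ell=\log(|\mathcal S||\mathcal A|H/\delta)$. The notation $\widetilde O$ hides a fixed power of $\ell$, and $c,C$ denote positive absolute constants.

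## 3 Prior Work

Earlier results can be compared by (i) the targets they cover, (ii) what they must know about the environment, and (iii) how the amount of prior knowledge grows with $n$.

**Bounds and composition.** Residual bounds go back to MacQueen (1966). Adamczyk, Tiomkin and Kulkarni (2023) and Adamczyk et al. (2024) develop them for entropy-regularized RL and use them for clipping. The bounds of Haarnoja et al. (2018), Nemecek and Parr (2021) and Kim, Park and Kim (2022) concern linear combinations of prior rewards. Todorov (2009) and van Niekerk et al. (2019) obtain exact compositions under restrictions on dynamics and rewards.

**Zero-shot representations.** Successor features (Barreto et al. 2017) cover a linear space of rewards. Forward-backward representations (Touati and Ollivier 2021) aim at all rewards by approximating the successor measures of a family of policies. Random rewards have been used as auxiliary tasks by Farebrother et al. (2023), and as features for transfer by Chen et al. (2023).

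**Models contained in value functions.** Grimm et al. (2020) study the set of models that agree on given Bellman updates. Richens et al. (2025) extract a model from a sufficiently general goal-conditioned policy. The closest work is that of Letcher et al. (2026), who recover dynamics from $Q$-values by inverting the Bellman equation. Our upper bounds concern collections of tasks far too small to identify general stochastic dynamics.

**Sampling.** The rate $H^3/\varepsilon^2$ is the number of simulator samples needed per state-action pair (Azar, Munos and Kappen 2013). A factor $\log J$ appears in task-agnostic exploration (Zhang, Ma and Singla 2020). Lower bounds for samples do not apply to solved tasks, which reveal exact expectations.

To our knowledge, no earlier result obtains narrow bounds for an arbitrary reward under arbitrary dynamics from $o(n)$ solved tasks.

We use three existing ideas. Our sampler adapts sampling from linear sketches, in particular Jayaram and Woodruff (2018). Combining exact products with reusable samples is a form of variance reduction (Sidford et al. 2018; Jin et al. 2025). Relations between different discount factors appear in Janner et al. (2020) and Tang et al. (2021).

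## 4 Results

Proofs are in the Technical Appendix. Set
$$m_*=\min\Big\{n,\ \frac{H^3\log(2J)}{\varepsilon^2}\Big\}.$$

**Theorem 4.1 (Sufficiency).** *For every $\beta\in(0,\infty]$ there is an $(\varepsilon,J,\delta)$-valid transfer scheme with $\widetilde O(m_*)$ tasks. It runs in polynomial time, and its curriculum has $O(\ell^3)$ stages of adaptivity. It suffices to know each solution up to an additive error that is inverse polynomial in $|\mathcal S|,|\mathcal A|,H,1/\varepsilon,1/\delta$ and, when $\beta<\infty$, in $1+\beta$.*

**Theorem 4.2 (Necessity).** *Let $H\ge10$, $n\ge CH$, $\varepsilon\le cH$ and $\beta\in[1,\infty]$, with two actions and a uniform prior. Every $(\varepsilon,J,1/3)$-valid transfer scheme uses at least $c\,m_*$ tasks, even if it receives exact solutions.*

For a single target and $H\lesssim m\ll n$, the best width obtainable from $m$ solved tasks is therefore $\sqrt{H^3/m}$, up to logarithmic factors. In particular, $\widetilde O(H)$ tasks shrink the trivial interval $[-H,H]$ by any fixed factor.

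The third power of $H$ is due to control. With a single action, $\widetilde O(H^2/\varepsilon^2)$ tasks suffice for one target, as noted after Lemma B. The hard instance for Theorem 4.2 is an optimal stopping problem in which the target reward decides where stopping is worthwhile.

### From Solved Tasks to Sampled Transitions

A *sweep* of a stochastic matrix is a random list containing one sample from each row. Samples within a sweep may be arbitrarily dependent.

**Theorem 4.3 (Simulation).** *For every $N\le n$, a curriculum of $\widetilde O(H)+O(\ell^3N)$ tasks produces $N$ lists which, with probability at least $1-\delta/2$, coincide with $N$ independent sweeps of $P$.*

The difficulty is that a curriculum chooses rewards, while the linear constraints it obtains involve value functions. These depend on the unknown dynamics. Random rewards directly reveal where a fixed policy will be after about $H$ steps, and planning requires the distribution after one step.

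Our curriculum shortens this time scale from $H$ to $1$ by constant factors. At each scale it draws samples, then uses them to design rewards whose value functions are prescribed in advance. This redesign keeps both cost and error from multiplying across scales.

### Tasks Fixed in Advance

Adaptivity is not needed for the polylogarithmic dependence on $n$.

**Theorem 4.4.** *For every $\beta\in(0,\infty]$ there is a non-adaptive $(\varepsilon,J,\delta)$-valid scheme with*
$$\widetilde O\big((H^5/\varepsilon^2+H^{10})\log(2J)\big)$$
*tasks.*

### Randomness and Precision Are Necessary

Given solved tasks $(r_j,Q_j)$, let $\mathcal P(s,a)$ be the set of distributions $q$ on $\mathcal S$ satisfying
$$\gamma\,q\cdot\mathsf SQ_j=Q_j(s,a)-r_j(s,a)\quad\text{for all }j.$$
Robust dynamic programming (Iyengar 2005) identifies the best bounds that hold with certainty.

**Proposition 4.5.** *The tightest bounds valid for all dynamics consistent with the solved tasks are the solutions of*
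$$L(s,a)=r(s,a)+\gamma\min_{q\in\mathcal P(s,a)}q\cdot\mathsf SL,\qquad U(s,a)=r(s,a)+\gamma\max_{q\in\mathcal P(s,a)}q\cdot\mathsf SU.$$
*In the setting of Theorem 4.2, for every curriculum with fewer than $cn$ tasks there are dynamics for which, with probability greater than $1/3$, some target has $\|U-L\|>cH$.*

The precision required by Theorem 4.1 is also unavoidable, up to the degree of the polynomial.

**Proposition 4.6.** *Let $n\ge3$. If the solutions may contain errors of size $CH\sqrt{\log(2m)/n}$, then no scheme with $m$ tasks is $(\varepsilon,1,1/3)$-valid for any $\varepsilon<H$.*

## 5 Applications

### Linear Families of Tasks

Much of the work on composition concerns rewards $r_\theta(s,a)=\theta\cdot\phi(s,a)$, with $\theta$ and $\phi(s,a)$ in the Euclidean unit ball of $\mathbb R^d$. The usual practice is to prepare for such a family by solving some of its members. This can be exponentially inefficient, however the solutions are later combined.

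**Theorem 5.1.**

*(a) There is a curriculum of $\widetilde O(dH^3/\varepsilon^2)$ tasks, independent of $\phi$, which with probability at least $1-\delta$ gives valid bounds of width $\varepsilon$ for all $r_\theta$ simultaneously.*

*(b) In standard RL there are features $\phi$, with $|\mathcal S||\mathcal A|=e^{O(d)}$, for which any scheme that solves only members of the family needs $e^{\Omega(d)}$ tasks. This holds even for one target from the family, success probability $2/3$, and any width below $H/8$.*

On the instance in (b), the number of tasks in (a) is polynomial in $d$.

### Zero-Shot Policies

The bounds also give a policy. Let $\widehat Q=(L+U)/2$, and let $\pi$ attain the maximum defining $\mathsf S\widehat Q$. When the bounds are valid, $\|\widehat Q-Q_r^*\|\le\varepsilon/2$, so
$$V_r^*-\Big(\mathbb E_\pi Q_r^*-\tfrac1\beta\mathrm{KL}(\pi\|\pi_0)\Big)\le\varepsilon.$$
Summing along trajectories shows that $\pi$ is $H\varepsilon$-optimal from every state.

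## 6 Discussion

We have determined, up to logarithmic factors, how many solved tasks are needed to bound the solution of an arbitrary new one. In the worst case, a solved task is worth about one sampled transition from every state-action pair.

These results measure the information contained in value functions. The schemes read entire $Q$-tables and need accurate entries, so they do not directly give an algorithm for function approximators. Proposition 4.6 shows that tolerating coarse approximations requires assumptions on the dynamics.

Two questions remain open. For non-adaptive schemes we have not determined the optimal power of $H$, since Theorems 4.2 and 4.4 leave a gap. Our lower bound also assumes $\beta\ge1$, and fewer tasks may suffice when the temperature grows with the horizon.

## Technical Appendix

We first prove the upper bounds for curricula, then the lower bound, and then the remaining statements.

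A *product with $X$ to accuracy $\tau$* is a procedure that, given $g$, returns a vector within $\tau\|g\|$ of $Xg$. Products and powers of vectors are taken entrywise.

Let $X$ be a square stochastic matrix, $\alpha\in(0,1)$, $\Gamma=(I-\alpha X)^{-1}$ and $\mathrm{Var}_Xf=Xf^2-(Xf)^2$. We will use the inequality
$$\alpha\,\Gamma\,\mathrm{Var}_Xf\le2\,\Gamma\big[f\,(f-\alpha Xf)\big].\tag{1}$$
It follows from $\alpha(Xf)^2\ge(\alpha Xf)^2\ge f^2-2f(f-\alpha Xf)$ and $\Gamma(\alpha Xf^2-f^2)=-f^2\le0$.

### Obtaining Samples from Solved Tasks

Let $\bar\pi=\pi_0$ if $\beta<\infty$. If $\beta=\infty$, let $\bar\pi$ always play a fixed action $a_0$. Write $W$ for the state transition matrix of $\bar\pi$, and set
$$G=(I-\gamma W)^{-1},\qquad\Phi=PG/H.$$
The matrix $\Phi$ is stochastic.

**Lemma A.** *One solved task gives a product with $\Phi$ to any accuracy $\tau\in(0,1)$. It suffices to know the solution within $\tau^2/(4(1+\beta)H)$ if $\beta<\infty$, and within $\tau/8$ if $\beta=\infty$.*

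*Proof.* Let $\|g\|=1$. In both cases we return $(Q_r^*-r)/(\gamma tH)=PV_r^*/(tH)$, for a task $r$ and a scale $t$ chosen as follows.

If $\beta<\infty$, take $t=\tau/((1+\beta)H^2)$ and $r(s,a)=tg(s)$. Put $V=tGg$. At each state, $r+\gamma PV$ has $\pi_0$-mean $V$ and range at most $2tH$. Hoeffding's lemma gives
$$0\le\mathsf S(r+\gamma PV)-V\le\beta t^2H^2/2.$$
By contraction, $\|V_r^*-V\|\le\beta t^2H^3/2$. The output is thus within $\tau/2$ of $\Phi g$.

If $\beta=\infty$, take $t=1/(4H)$ and $r(s,a)=tg(s)-\frac12\mathbf 1[a\ne a_0]$. Then $V=tGg$ has norm at most $1/4$, so $a_0$ is greedy for $V$. Hence $V_r^*=V$ and the output is exact.

In both cases, dividing the stated solution error by $\gamma tH$ keeps the total error at most $\tau$. ∎

**Lemma B.** *Let $X$ be a stochastic matrix with $n$ columns and at most $|\mathcal S||\mathcal A|$ rows, and let $\eta=e^{-O(\ell)}$. One can draw $O(\ell^2)$ vectors, from a law not depending on $X$, with the following property. Their products with $X$, to a suitable accuracy $e^{-O(\ell)}$, yield a list that equals a sweep of $X$ with probability at least $1-\eta$. That sweep is a function of $X$ and of fresh randomness only. The errors in the products may be arbitrary.*

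*Proof.* It suffices to obtain failure probability $O(\eta)$ for one row $p$, and then decrease $\eta$ and take a union bound.

Let $T=(2n/\eta)^{C}$ with $C$ large, and put $l=\log T$, $R=\lceil3000\,l^2\rceil$ and $\lambda=16l^2$. Draw a unit-intensity Poisson process of points $(x_k,t_k)$ on $\mathcal S\times(0,T]$. Give each point independent uniform signs $\sigma_{1k},\dots,\sigma_{Rk}$ and an independent standard Gumbel variable $\omega_k$. The query vectors are
$$g_i(x)=\sum_{k:x_k=x}\sigma_{ik}/t_k.$$
With $y_k=p(x_k)/t_k$, we have $p\cdot g_i=\sum_k\sigma_{ik}y_k$. Given approximations $b_i$ to these numbers, output the label $x_k$ of the point that maximizes
$$\frac\lambda R\sum_{i=1}^R\sigma_{ik}b_i+\omega_k.\tag{2}$$

*The ideal sample.* Call a point *large* if $y_k\ge1/T$. For each state $x$, the numbers $1/y_k$ of the large points labelled $x$ form a Poisson process of rate $p(x)$ on $(0,T]$. Together they form a rate-one process whose labels are i.i.d. with law $p$, independently of the positions.

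Define *ideal scores* for all points by replacing $b_i$ in (2) with $\sum_{k\text{ large}}\sigma_{ik}y_k$. The large point with the highest ideal score is chosen without reference to the labels, so its label has law $p$. This is the ideal sample. If there is no large point, define the ideal sample by a separate draw from $p$.

*Agreement with the ideal sample.* Each of the following holds outside an event of probability $O(\eta)$.

1. There are at most $6nT$ points, and every $t_k\ge\eta/n$. Hence $\|g_i\|\le6n^2T/\eta$.
2. We have $y_{\max}\ge1/l$, and for every $j\ge0$ at most $6\cdot2^jl$ large points satisfy $1/y_k\le2^jl$. This uses the bound $\Pr[\mathrm{Poisson}(\mu)\ge6\mu]\le2^{-6\mu}$. Summing over dyadic ranges gives
$$\sum_{k\text{ large}}y_k^2\le6l\,y_{\max}^2+24/l\le30\,l\,y_{\max}^2.$$
3. For every point $k$, the ideal value of $R^{-1}\sum_i\sigma_{ik}b_i$ is within $y_{\max}/4$ of $y_k\mathbf 1[k\text{ large}]$. Given item 2, Hoeffding's inequality bounds the failure probability by $2e^{-R/(960l)}$ per point.
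4. All $|\omega_k|\le3l$. With items 2 and 3, every point that is not large then trails the ideal winner by at least $\lambda y_{\max}/2-6l\ge2l$.
5. The ideal winner leads every other large point by more than $\eta$. Indeed, for scores $\log w_k+\omega_k$, index $k$ wins by a margin $\eta$ with probability $w_k/(w_k+e^\eta\sum_{j\ne k}w_j)$. These probabilities sum to at least $e^{-\eta}$.
6. The points that are not large contribute at most $\eta/(4\lambda)$ in absolute value to each $p\cdot g_i$. This follows from Chebyshev's inequality, since the contribution has second moment at most $\sum_x\int_{Tp(x)}^\infty p(x)^2t^{-2}\,dt=1/T$.

By item 1, products to a suitable accuracy $e^{-O(\ell)}$ give $|b_i-p\cdot g_i|\le\eta/(4\lambda)$. By item 6, each actual score is then within $\eta/2$ of its ideal score. Items 4 and 5 show that the winner is unchanged. ∎

Lemmas A and B give a sweep of $\Phi$ from $O(\ell^2)$ non-adaptive tasks. With one action we have $Q_r^*=r+\gamma H\Phi r$. Hoeffding's inequality then proves the rate $\widetilde O(H^2/\varepsilon^2)$ mentioned in Section 4.

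**Lemma C.** *Let $X$ be an $n\times n$ stochastic matrix, $0<\alpha\le\gamma$ and $\Gamma=(I-\alpha X)^{-1}$. Let $\eta,\tau=e^{-O(\ell)}$ with $\tau\le1/(8nH)$. Given $O(H\ell^2)$ independent sweeps of $X$, the following holds with probability at least $1-\eta$. For every $v$, one can compute $(I-\alpha X)v$ within $34n^2H^2\tau\|v\|$, using $O(\ell)$ products with $\Gamma$ to accuracy $\tau$.*

*Proof.* Let $k=\lceil\log_2(1/\tau)\rceil$. Form independent empirical matrices $\widehat X_1,\dots,\widehat X_k$, each from $N=\lceil32H\iota\rceil$ sweeps, where $\iota=C\ell$. For $\|v\|=1$, iterate
$$g_0=0,\qquad g_j=g_{j-1}+(I-\alpha\widehat X_j)(v-\Gamma g_{j-1}).$$
With exact products, the error $\rho_j=(I-\alpha X)v-g_j$ satisfies
$$\rho_j=E_j\rho_{j-1},\qquad E_j=\alpha(\widehat X_j-X)\Gamma.$$

Consider the norm $\|\rho\|_\Gamma=\|\Gamma|\rho|\|$, which lies between $\|\rho\|$ and $H\|\rho\|$. Fix $\rho$ and put $f=\Gamma\rho$. Then $\|f\|\le\|\rho\|_\Gamma$, and (1) gives $\alpha\Gamma\,\mathrm{Var}_Xf\le2\|\rho\|_\Gamma^2$.

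Bernstein's inequality, applied to each row separately, shows that with probability at least $1-2ne^{-\iota}$,
$$|(\widehat X_j-X)f|\le\sqrt{2\iota\,\mathrm{Var}_Xf/N}+2\iota\|f\|/N.$$
Apply $\alpha\Gamma$ and use the Cauchy–Schwarz inequality:
$$\|E_j\rho\|_\Gamma\le\big(2\sqrt{H\iota/N}+2H\iota/N\big)\|\rho\|_\Gamma\le\tfrac12\|\rho\|_\Gamma.$$

We use this for $\rho=E_{j-1}\cdots E_{i+1}e_x$, for every basis vector $e_x$ and all $0\le i<j\le k$. Each such vector is independent of $\widehat X_j$. A union bound gives, with probability at least $1-\eta$,
$$\|E_j\cdots E_{i+1}\|\le nH\,2^{-(j-i)}\quad\text{for all }i<j.$$
This event does not depend on $v$.

An inexact product adds an error of at most $2\tau\|g_{j-1}\|$ at step $j$. Therefore
$$\|\rho_j\|\le2nH\,2^{-j}+4nH\tau\max_{i<j}\|g_i\|.$$
By induction $\|g_j\|\le8nH$ for all $j$, and hence $\|\rho_k\|\le34n^2H^2\tau$. ∎

**Theorem 4.3 (restated).** *A curriculum of $\widetilde O(H)+O(\ell^3N)$ tasks yields $N\le n$ independent sweeps of $P$ with probability at least $1-\delta/2$.*

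*Proof.* For $h\ge1$ define the stochastic matrix
$$W_h=W\big(hI-(h-1)W\big)^{-1}=\frac1h\sum_{t\ge0}\Big(1-\frac1h\Big)^tW^{t+1}.$$
Direct substitution gives $(W_h)_{h'}=W_{hh'}$.

Let $D=\lceil\log H/\log1.5\rceil$ and $b=H^{1/D}$, so that $1.2\le b\le1.5$. Put $X_i=W_{H/b^i}$. Then $X_D=W$, and $X_0=WG/H$ is obtained by averaging the rows of $\Phi$ under $\bar\pi$. The composition rule gives
$$X_i=b\sum_{k\ge0}(1-b)^kX_{i-1}^{k+1},\tag{3}$$
$$\big(I-(1-b^{-i})X_i\big)^{-1}=I+(b^i-1)X_0.\tag{4}$$

Use Lemma A throughout with one sufficiently small accuracy $\tau=e^{-O(\ell)}$, and let $\tau'=204n^2H^3\tau$. We show by induction that, after a preparation step for each level up to $i$, a product with $X_i$ to accuracy $\tau'$ costs $O(\ell)$ tasks. For $i=0$ this is Lemma A.

Assume the claim for $i-1$. Since $|1-b|\le1/2$, truncating (3) after $O(\ell)$ terms gives a product with $X_i$ to accuracy $O(\tau')$ from $O(\ell^2)$ tasks. As the preparation step, use these products in Lemma B to draw $O(H\ell^2)$ sweeps of $X_i$. This costs $O(H\ell^6)$ tasks.

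Now put $\alpha=1-b^{-i}\ge1/6$. By (4), one task gives a product with $(I-\alpha X_i)^{-1}$ to accuracy $H\tau$. Lemma C then computes $(I-\alpha X_i)v$ for any $v$ from $O(\ell)$ tasks. Subtracting from $v$ and dividing by $\alpha$ gives $X_iv$ to accuracy $\tau'$. This completes the induction.

At level $D$ we can compute $(I-\gamma W)v$, and
$$Pv=H\Phi\,(I-\gamma W)v.$$
A product with $P$ to accuracy $O(H\tau')$ therefore costs $O(\ell)$ tasks. By Lemma B, a sweep of $P$ costs $O(\ell^3)$ tasks.

The preparation steps cost $O(H\ell^7)$ tasks in total. Lemmas B and C are invoked $e^{O(\ell)}$ times, so a suitable $\eta=e^{-O(\ell)}$ keeps the total failure probability below $\delta/2$. The ideal sweeps are independent because each uses fresh randomness.

All products requested at one level can be computed in parallel. The number of stages is thus $O(D\ell^2)=O(\ell^3)$. ∎

### From Sweeps to Double-Sided Bounds

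The next lemma follows the total-variance method of Azar, Munos and Kappen (2013). We give a proof because we need dependent rows, soft values and the full range of $\varepsilon$.

**Lemma D.** *Fix a task $r$ and $\iota\ge1$. Let $\widehat Q$ be its solution under the empirical dynamics $\widehat P$ of $N$ independent sweeps. With probability at least $1-3|\mathcal S||\mathcal A|e^{-\iota}$,*
$$\|\widehat Q-Q_r^*\|\le C\Big(\sqrt{H^3\iota/N}+H^2\iota/N\Big).$$

*Proof.* Write $V=V_r^*$, $\widehat V=\mathsf S\widehat Q$ and $\nu=\gamma|(\widehat P-P)V|$.

We use the empirical Bernstein inequality (Audibert, Munos and Szepesvári 2009). For $N$ i.i.d. variables in an interval of length $B$ with empirical variance $\hat\sigma^2$, the sample mean is within $\sqrt{2\hat\sigma^2\iota/N}+3B\iota/N$ of the true mean with probability at least $1-3e^{-\iota}$. A union bound over rows gives
$$\nu\le\gamma\sqrt{2\iota\,\mathrm{Var}_{\widehat P}V/N}+6H\iota/N.\tag{5}$$

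Let $\pi$ be either the true optimal policy or the empirical optimal policy. Let $X=\widehat P^\pi$ and $\Gamma=(I-\gamma X)^{-1}$. Put $k=\mathrm{KL}(\pi\|\pi_0)/\beta$ and $Z_\pi=\|\Gamma\nu^\pi\|$, where a superscript $\pi$ denotes averaging over actions.

The empirical value of $\pi$ is $\Gamma(r^\pi-k)$. We have $V\ge r^\pi-k+\gamma P^\pi V$, with equality for the true optimal policy. Hence the empirical value of $\pi$ is at most $V+Z_\pi$, and for the true optimal policy it is at least $V-Z_\pi$. It follows that $\|\widehat V-V\|$ is at most the larger of the two numbers $Z_\pi$.

For both policies the empirical value is at least $-H-Z_\pi$, so $\Gamma k\le2H+Z_\pi$. The function $f=H-V$ takes values in $[0,2H]$ and satisfies $f-\gamma Xf\le2+k+\nu^\pi$. By (1),
$$\gamma\Gamma\,\mathrm{Var}_XV\le4H(4H+2Z_\pi).$$

The variance under a mixture is at least the average of the component variances. So (5) and the Cauchy–Schwarz inequality give
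$$Z_\pi\le\sqrt{8\iota H^2(4H+2Z_\pi)/N}+6H^2\iota/N.$$
Solving for $Z_\pi$ bounds $\|\widehat V-V\|$ as required. Finally, $\|\widehat Q-Q_r^*\|\le\|\nu\|+\|\widehat V-V\|$, and (5) bounds $\|\nu\|$. ∎

**Theorem 4.1 (restated).** *There is an $(\varepsilon,J,\delta)$-valid scheme with $\widetilde O(m_*)$ tasks.*

*Proof.* Let $N=\lceil CH^3(\ell+\log J)/\varepsilon^2\rceil$.

If $N\le n$, obtain $N$ sweeps from Theorem 4.3 and output $\widehat Q\pm\varepsilon/2$. Lemma D and a union bound over the targets prove validity. Since $H\le H^3/\varepsilon^2$, the number of tasks is $\widetilde O(m_*)$.

If $N>n$, then $n=\widetilde O(m_*)$. Apply Lemma A to the $n$ basis vectors. This gives $\Phi$ within $n\tau$, and $G=I+(H-1)X_0$ within $Hn\tau$. Because $\|G^{-1}\|\le2$, we obtain $P=H\Phi G^{-1}$ within $O(H^2n\tau)$ for small $\tau$. Replace each row by an $\ell_1$-nearest probability vector. Every solution in the resulting model is within $O(H^4n\tau)$ of the true one, which is at most $\varepsilon/2$ for a suitable $\tau$.

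In both cases $1/\tau$ is polynomial, so Lemma A gives the claimed precision. Every step takes polynomial time. ∎

### The Lower Bound

We use a state $s_0$ and states $x_{i,\sigma},y_{i,\sigma}$ for $1\le i\le M$ and $\sigma=\pm1$. Any remaining states are isolated and absorbing. The dynamics depend on a hidden vector $u\in[-1,1]^M$.

- From $s_0$, both actions lead to $x_{i,\sigma}$ with probability $p_u(x_{i,\sigma})=(1+\sigma u_i/2)/(2M)$.
- From $x_{i,\sigma}$, one action returns to $s_0$ and the other leads to $y_{i,\sigma}$.
- Each $y_{i,\sigma}$ is absorbing.

For any task $r$, the whole solution is determined by $r$ and the number $v=V_r^*(s_0)$. The value of a state $x=x_{i,\sigma}$ is $F_x(v)$, where $F_x$ depends only on $r$, is piecewise smooth, and has slope in $[0,\gamma]$. The number $v$ is the unique solution of
$$v=(\mathsf Sr)(s_0)+\gamma\sum_xp_u(x)F_x(v).\tag{6}$$

For a deterministic curriculum, a *fiber* is the set of all $u$ that produce a given sequence of solutions.

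**Lemma E.** *There is an absolute constant $\rho>0$ with the following property. Fix a deterministic curriculum of $m\le M/2$ tasks. If a measurable set meets every fiber in Euclidean diameter at most $\rho\sqrt M$, then it has probability at most $1/2$ under the uniform law on $[-1,1]^M$.*

*Proof.* We claim that, almost surely, after $j$ tasks:

- the fiber is the intersection of the cube with an affine space $E$ of dimension at least $M-j$;
- the conditional law of $u$ has a density on the fiber whose values differ by a factor of at most $3^j$.

This is clear for $j=0$. For the next task, equation (6) is affine in $u$ when $v$ is fixed. So either $v$ is constant on the current fiber, in which case nothing changes, or all its level sets are hyperplane sections of that fiber.

In the second case, $v$ is a Lipschitz function of $u$. Differentiating (6) along $E$ gives, almost everywhere,
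$$|\nabla_Ev|=\frac{a(v)}{\sum_xp_u(x)\,(1-\gamma F_x'(v))},$$
where $a(v)>0$ depends on $u$ only through $v$. On a level set, the denominator is a fixed positive combination of the numbers $p_u(x)$. Each of these varies by a factor of at most $3$ over the cube. By the coarea formula, the new conditional density is proportional to the old density divided by $|\nabla_Ev|$. This proves the claim.

Let $k\ge M/2$ be the final dimension. Since $\mathbb E[-\log(1-|u_i|)]=1$, Markov's inequality gives $\prod_i(1-|u_i|)\ge e^{-4M}$ with probability at least $3/4$.

Vaaler (1979) proved that every central $k$-dimensional section of a cube of side one has volume at least one. The box centered at $u$ with side lengths $1-|u_i|$ lies inside $[-1,1]^M$. It is the image of a unit cube under a diagonal map with entries at most one, and such a map multiplies $k$-volumes by at least its determinant. Hence, with probability at least $3/4$, the fiber has $k$-volume at least $e^{-4M}$.

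A $k$-dimensional ball of radius $\rho\sqrt M$ has volume at most $(\rho\sqrt{2\pi eM/k})^k\le(6\rho)^{M/2}$ when $6\rho\le1$. On a fiber of volume at least $e^{-4M}$, the given set therefore has conditional probability at most
$$3^{M/2}e^{4M}(6\rho)^{M/2}.$$
This is at most $1/4$ for a small absolute $\rho$. Adding the probability $1/4$ of the other fibers proves the lemma. ∎

**Theorem 4.2 (restated).** *Under the stated conditions, every $(\varepsilon,J,1/3)$-valid scheme uses at least $c\,m_*$ tasks.*

*Proof.* **Step 1: the targets.** For $\xi\in\{0,\pm1\}^M$, call $(i,\sigma)$ *good* if $\sigma=\xi_i$. The target $r_\xi$ gives reward $+1$ at good states $y$ and $-1$ at the other states $y$. It gives $(\log2)/\beta$ at every state $x$, and zero elsewhere.

The probability of moving from $s_0$ to a good state is
$$z=\frac{\|\xi\|_1}{2M}+\frac{\xi\cdot u}{4M}.$$
If $\|\xi\|_1\le M/H$, then $z\le1/H$ for every $u$. Equation (6) becomes
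$$v=\gamma\big(zF_+(v)+(1-z)F_-(v)\big),\qquad F_\pm(v)=\frac1\beta\log\big(e^{\beta\gamma v}+e^{\pm\beta\gamma H}\big),$$
with $F_\pm(v)=\gamma\max\{v,\pm H\}$ when $\beta=\infty$. Moreover, $Q^*_{r_\xi}(s_0,a)=v$.

Since $F_\pm(v)\ge\gamma v$, we have $v\ge0$. Put $\kappa=e^{-(H-1)}$. Using $\beta\ge1$,
$$\gamma H\le F_+(v)\le H,\qquad F_-(v)\le\gamma v+\kappa,\qquad F_-'(v)\ge\gamma(1-\kappa).$$
For $z\le1/H$ these give $v\le1+\gamma^2v+\kappa$. As $H\ge10$, it follows that $v\le0.53H$ and $F_+(v)-F_-(v)\ge0.4H$. Therefore, on $0\le z\le1/H$,
$$\frac{dv}{dz}=\frac{\gamma(F_+-F_-)}{1-\gamma\big(zF_+'+(1-z)F_-'\big)}\ge\frac{0.36H}{4/H}\ge\frac{H^2}{12}.\tag{7}$$

**Step 2: parameters.** We choose integers $M$ and $d\ge1$ such that
$$4^{d-1}\le J,\qquad C_1Hd\le M\le c_1H^3d/\varepsilon^2,\tag{8}$$
where $C_1$ is large and $c_1$ is small in terms of $\rho$. To do so, let $d_0=1+\lfloor\log_4J\rfloor$ and take
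$$M=\Big\lfloor\min\Big\{\frac{n-1}4,\ \frac{c_1H^3d_0}{\varepsilon^2}\Big\}\Big\rfloor,\qquad d=\min\Big\{d_0,\ \Big\lfloor\frac M{C_1H}\Big\rfloor\Big\}.$$
The assumptions $n\ge CH$ and $\varepsilon\le cH$ ensure $d\ge1$ and (8). Also $M=\Omega(m_*)$.

Draw $J$ independent vectors $\xi$. Their coordinates are independent and symmetric, and each is nonzero with probability $1/(6H)$.

**Step 3: random targets separate distant environments.** Fix $u,u'$ with $\|u-u'\|_2>\rho\sqrt M$. The sum $\xi\cdot(u-u')$ has independent centered terms bounded by $2$, and its variance is $\varsigma^2\ge\rho^2M/(6H)$.

By (8), the coordinates can be split greedily into $d$ groups, each of variance at least $\varsigma^2/(2d)\ge900$. By the Berry–Esseen theorem, each group sum exceeds a quarter of its standard deviation with probability at least $1/3$. Thus
$$\Pr\big[\xi\cdot(u-u')\ge\varsigma\sqrt d/6\big]\ge3^{-d}.$$
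A Chernoff bound gives $\Pr[\|\xi\|_1>M/H]\le2^{-M/H}$. By (7) and (8), with probability at least $3^{-d}-2^{-M/H}\ge4^{-d}$, the values of $r_\xi$ at $s_0$ under $u$ and $u'$ differ by at least
$$\frac{H^2}{12}\cdot\frac{\varsigma\sqrt d}{24M}\ge\frac\rho{710}\sqrt{\frac{H^3d}M}>\varepsilon.$$
Since $J\ge4^{d-1}$, at least one of the $J$ targets has this property with probability at least $1-e^{-1/4}>1/5$.

**Step 4: conclusion.** Take a valid scheme with $m$ tasks. Run it independently a constant number $K$ of times, and take medians of the interval midpoints. With probability at least $99/100$, this estimates all $J$ values at $s_0$ within $\varepsilon/2$.

Let $u$ be uniform. Fix the scheme's randomness so that the failure probability over $u$ and the targets is at most $1/100$. Let $\mathcal U$ be the set of $u$ whose failure probability over the targets is at most $1/25$. By Markov's inequality, $\mathcal U$ has probability at least $3/4$.

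Two points of $\mathcal U$ in the same fiber receive identical estimates. With probability at least $23/25$ these estimates are correct for both points, so all $J$ pairs of values differ by at most $\varepsilon$. By Step 3, the two points are within $\rho\sqrt M$ of each other. Lemma E now forces $Km>M/2$. ∎

### Non-Adaptive Schemes

Here we use only sweeps of $\Phi$, which Lemmas A and B provide without adaptivity. Every estimate below uses fresh sweeps. We take $\iota=C(\ell+\log J)$, so that a union bound covers all rows, steps and targets.

**Lemma F.** *Fix a vector $f$ and let $\theta=1/(32H)$. From $\widetilde O(H^9\iota)$ sweeps of $\Phi$ one can compute $g$ with $\|Gg-f\|\le\theta\|f\|$, and an estimate of $Pf$ within $2\theta\|f\|$. The failure probability is $\widetilde O(H|\mathcal S||\mathcal A|e^{-\iota})$.*

*Proof.* Put $K=G/H=I/H+\gamma X_0$. Then $I-K=\varphi(W)$, where
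$$\varphi(z)=1-\frac{1-\gamma}{1-\gamma z}.$$
Let $R=(1-2/(3H))/\gamma\ge1+1/(3H)$. The map $\varphi$ sends the circle $|z|=R$ to a circle whose real diameter lies in $[-1/2,\,1-1/(2H)]$.

Since $W$ is stochastic, $\|\varphi(W)^j\|$ is at most the sum of the absolute Taylor coefficients of $\varphi^j$. Parseval's identity on $|z|=R$ and the Cauchy–Schwarz inequality give
$$\|(I-K)^j\|\le\Big(\sum_{t\ge0}R^{-2t}\Big)^{1/2}\Big(1-\frac1{2H}\Big)^j\le2\sqrt H\Big(1-\frac1{2H}\Big)^j.$$

Let $\|f\|=1$ and $g^\circ=(I-\gamma W)f$, so that $\|g^\circ\|\le2$. Starting from $g_0=0$, iterate
$$g_j=g_{j-1}+f/H-Kg_{j-1},$$
with each product estimated to accuracy $\theta'=\theta/(96H^3)$. By Hoeffding's inequality this takes $O(H^8\iota)$ sweeps per step. Then
$$\|g_j-g^\circ\|\le4\sqrt H\Big(1-\frac1{2H}\Big)^j+4H^{3/2}\theta'\max_{i<j}\|g_i\|.$$
By induction $\|g_j\|\le12\sqrt H$. After $O(H\log H)$ steps we have $\|g_j-g^\circ\|\le\theta/H$, and hence $\|Gg_j-f\|\le\theta$.

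One more batch estimates $H\Phi g_j=PGg_j$ within $\theta$. This gives the required estimate of $Pf$. ∎

**Theorem 4.4 (restated).** *A non-adaptive scheme needs only $\widetilde O((H^5/\varepsilon^2+H^{10})\log(2J))$ tasks.*

*Proof.* If this number exceeds $n$, use the $n$ basis tasks from the proof of Theorem 4.1. Otherwise, all counts below are $e^{O(\ell)}$.

Fix a target $r$ and put $g^*=(I-\gamma W)V_r^*$. Since $V_r^*\ge\mathbb E_{\bar\pi}Q_r^*$, we have $-1\le g^*\le2H$. Also $\Phi g^*=PV_r^*/H\le1$. Hence $\Phi|g^*|\le3$ and $\Phi(g^*)^2\le6H$.

We maintain a known vector $g$ such that $V=Gg$ is within $w$ of $V_r^*$, starting from $g=0$ and $w=H$. Then $\|g-g^*\|\le2w$, so
$$\Phi g^2\le12H+8w^2,\qquad\|g\|\le4H.$$
By Bernstein's inequality, $O(\iota(H^5/w^2+H^4))$ sweeps give an estimate $y$ of $PV=H\Phi g$ with error at most $\zeta=w/(8H)$. The vector $\widehat V=g+\gamma\mathbb E_{\bar\pi}y$ is then within $\zeta$ of $V$.

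The correction $f^*=V_r^*-V$ takes values in $[-w,w]$. It is the fixed point of the $\gamma$-contraction
$$f\mapsto\mathsf S(r+\gamma PV+\gamma Pf)-V.$$
Iterate this map $\lceil3H\rceil$ times from zero. Use $y$ and $\widehat V$ in place of $PV$ and $V$, estimate $Pf$ by Lemma F, and clip each iterate to $[-w,w]$. Each step has error at most $2\zeta+2\theta w$, so the final iterate satisfies
$$\|f-f^*\|\le w/16+H(2\zeta+2\theta w)\le3w/8.$$
Lemma F gives $g'$ with $\|Gg'-f\|\le w/8$. Replacing $g$ by $g+g'$ therefore halves $w$.

Stop when $w\le\varepsilon/4$. Estimate $y$ once more and output $r+\gamma y\pm\varepsilon/2$. There are $O(\ell)$ rounds, each using $\widetilde O(\iota(H^5/\varepsilon^2+H^{10}))$ sweeps. ∎

### Remaining Proofs

*Proof of Proposition 4.5.* By uniqueness of Bellman fixed points, dynamics are consistent with the solved tasks exactly when each row lies in $\mathcal P(s,a)$. The operator defining $L$ is a monotone contraction that lies below the Bellman operator of every consistent model. Its fixed point is therefore a lower bound. The minimizing rows at that fixed point form a consistent model attaining it. The argument for $U$ is the same.

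If the last assertion failed, these bounds would give a $(cH,J,1/3)$-valid scheme for every $J$. For large $J$ this contradicts Theorem 4.2. ∎

*Proof of Proposition 4.6.* Take a state $s_0$ and absorbing states $y_{i,\sigma}$, for $i\le M=\lfloor(n-1)/2\rfloor$ and $\sigma=\pm1$. Draw independent uniform signs $b,\xi_1,\dots,\xi_M$. From $s_0$, the next state is uniform on $\{y_{i,b\xi_i}\}$.

Answer each task with its solution under the dynamics in which $s_0$ moves uniformly to all $2M$ states. These answers do not depend on $b$ or $\xi$. They differ from the true solutions only at $s_0$, by a sum of $M$ independent centered terms of size at most $H/M$. By Hoeffding's inequality, with probability at least $9/10$ all $m$ answers are within $H\sqrt{2\log(20m)/M}$ of the truth.

The target with reward $\sigma\xi_i$ at $y_{i,\sigma}$ and zero at $s_0$ has value $b\gamma H$ at $s_0$. Neither this target nor the answers reveal $b$. An interval of width less than $H$ thus fails with probability at least $1/2-1/10>1/3$. ∎

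*Proof of Theorem 5.1.* (a) The map $\theta\mapsto Q^*_{r_\theta}$ is $H$-Lipschitz. Take an $\varepsilon/(4H)$-net of the unit ball with at most $J=\lceil(12H/\varepsilon)^d\rceil$ points. Apply Theorem 4.1 with width $\varepsilon/2$, and enlarge each interval by $\varepsilon/4$ on both sides. The factor $\log(12H/\varepsilon)$ is $O(\ell)$ unless $H^3/\varepsilon^2>n$, in which case $n$ tasks suffice.

(b) Choose $N=e^{\Theta(d)}$ unit vectors $\phi_1,\dots,\phi_N$ with pairwise inner products at most $1/2$. The environment has $N$ actions and the following states.

- Absorbing states $y_1,\dots,y_N$ have features $\phi_1,\dots,\phi_N$. All other features are zero.
- At the state $h_0$, action $i$ leads to $y_i$.
- The state $h_k$, for $1\le k\le N$, is the same as $h_0$, except that action $k$ leads to $y_{k+1}$, with indices taken modulo $N$.
- The state $s_k$ leads to $h_0$ or to $h_k$, according to a hidden uniform bit.

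For the task $r_\theta$, the values of $h_0$ and $h_k$ differ only if $k$ is the unique maximizer of $\theta\cdot\phi_k$. Each solved member of the family therefore reveals at most one hidden bit.

For the target $\theta=\phi_k$, the $k$-th bit changes the value of $s_k$ by at least $\gamma^2H/2\ge H/8$. If $m\le N/4$ and $k$ is uniform, this bit is unrevealed with probability at least $3/4$. The scheme then fails with overall probability at least $3/8>1/3$. ∎
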